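\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage,booktabs,enumitem}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\poly}{\operatorname{poly}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Concept extraction is a two-sample test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The extraction theorem (Carlini et al., arXiv 2021) states that if an instance
encoder (1) keeps the label of its input and hides everything else, and
(2) permits weak learning, then the encoder and two labeled examples suffice to
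predict the label of any input. We give a simpler proof. We reduce prediction to
deciding whether a single coin is fair, and the bias of this coin is an expected
square. A failed training run therefore cannot cancel a successful one, so there
is no need to find or recognize a good classifier. Our extractor uses only one
labeled example and does not need to know the class proportions.

\section{Introduction}
Instance encoding tries to make learning private by transforming each training
example before an ordinary learner sees it. For data labeled by a concept
$c\colon X\to\{0,1\}$, one would like two guarantees:
\begin{enumerate}
\item \textbf{Utility:} A model trained on encodings beats random guessing on
  fresh encodings of either class.
\item \textbf{Privacy:} Under a random key, the encoding of $x$ reveals nothing
  about $x$ beyond $c(x)$.
\end{enumerate}
Carlini et al.~\cite[Theorem 5]{CDG21} showed that an unkeyed encoder with such
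guarantees yields a nearly perfect classifier. Alongside their experimental
attack on NeuraCrypt~\cite{YEO21}, Carlini, Garg, Jha, Mahloujifar, Mahmoody and
Tram\`er~\cite[Theorem 1]{CGJ21} proved a version for keyed encoders, which covers
the ideal scheme behind NeuraCrypt. This is the theorem we reprove. Later work
studies other measures of privacy~\cite{EYD23,HLM26}, and we know of no proof of
the theorem besides the original.

\subsection{Extraction Game}
\noindent\textbf{Setup.}
Fix a concept $c$, an encoder $E$, and a learner $L$ that takes $m$ examples, with
the two guarantees above. We write $\Enc(x)$ for an encoding of $x$ under a fresh
random key.

\smallskip\noindent\textbf{The extractor}
has oracle access to the encoder and the learner, and holds instances $x_0,x_1$
with $c(x_0)=0$ and $c(x_1)=1$. It receives an arbitrary $x\in X$ and wins if it
outputs $c(x)$. The theorem says that an efficient extractor can win with
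probability as close to $1$ as desired.

\subsection{The Original Extractor}
The extractor of~\cite{CGJ21} looks for a good classifier and then amplifies it.
It simulates a training set from encodings of $x_0$ and $x_1$, mixed according to
the true class proportions. It retrains until it has a classifier that is accurate
on both classes. Finally, it takes a majority vote of this classifier over many
encodings of $x$.

Accuracy can only be estimated, so carrying out this argument requires an
empirical test with some slack. One must then bound the number of training
attempts, the chance that the test errs in any of them, and the chance that the
vote errs. The class proportions must also be supplied to the extractor.

\subsection{Results}
We replace retraining, testing and voting by a single repeated experiment. Its
analysis consists of the identity $s^2+(1-s)^2=\frac12+2(s-\frac12)^2$, an
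averaging step, and one tail bound. We obtain the full theorem of~\cite{CGJ21},
and the extractor needs less information (Table~\ref{tab:main}). The price is a
larger polynomial number of calls to the learner.

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Original} & \textbf{Ours}\\
\midrule
Loops to analyze & 3 (retrain, test, vote) & 1\\
Must recognize a good classifier & Yes & No\\
Must know the class proportions & Yes & No\\
Labeled examples & 2 & 1\\
\bottomrule
\end{tabular}
\caption{Our extractor has fewer parts and fewer inputs than that of~\cite{CGJ21}.}
\label{tab:main}
\end{table}

Both of our ingredients are known. Testing whether two distributions differ by
asking someone to tell them apart is the idea of the graph non-isomorphism
protocol~\cite{GMW91} and, with a trained model doing the guessing, of classifier
two-sample tests~\cite{Fri04,LO17}. Using extra samples to square an advantage of
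unknown sign is a standard device in cryptography; see Brakerski and
Goldreich~\cite{BG11}. Bleakley and Ramdas~\cite{BR26} study the related problem of
beating chance from one example per class. Our contribution is to observe that
these two ideas remove the search for a classifier from the extraction theorem.

\section{Our Extractor}
\label{sec:extractor}
On input $x$, we pretend that $x$ has label $1$, and check whether the learner can
separate it from $x_0$. Put $z_0=x_0$ and $z_1=x$. One \emph{round} has two steps:
\begin{enumerate}[leftmargin=3em]
\item \textbf{Train.} Choose $j\in\{0,\dots,m\}$ uniformly, and then a uniform
  string $y\in\{0,1\}^m$ with exactly $j$ ones. Compute
  \[h\gets L\big((\Enc(z_{y_1}),y_1),\dots,(\Enc(z_{y_m}),y_m)\big).\]
\item \textbf{Quiz twice.} A quiz draws a uniform bit $b$, and $h$ passes if
  $h(\Enc(z_b))=b$. Give two independent quizzes, and \emph{accept} if $h$ passes
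  both or fails both.
\end{enumerate}
Let $\eps$ be the learner's advantage and $\delta$ its failure probability
(Definition~\ref{def:balanced}), and let $\tau$ be the target error. Set
\[
\gamma=\frac{\eps^2(1-2\delta)}{m+1},
\qquad
N=\left\lceil\frac{\ln(1/\tau)}{2\gamma^2}\right\rceil .
\]
The predictor $\Pred(x)$ runs $N$ independent rounds. It outputs $1$ if at least a
$\frac12+\gamma$ fraction of them accept, and $0$ otherwise.

\section{Theoretical Analysis}
We first recall the setting of~\cite{CGJ21}.

\paragraph{Notation.}
Equality of distributions is written $\equiv$. Given a distribution $\cD$ on $X$,
let $\cD_c$ be the law of $(x,c(x))$ for $x\gets\cD$, let $\cD_c^y$ be this law
conditioned on the label $y$, and let $\cD_c^{\times m}$ be the law of $m$
independent draws. The risk $\Risk(h,\cD_c)$ is the probability that $h(x)\ne y$
for $(x,y)\gets\cD_c$, including any coins of $h$. A learner maps any labeled
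dataset to a $\{0,1\}$-valued model. An encoder is a possibly randomized map
$E\colon X\times K\times C\to X$, with keys drawn from a distribution $\cK$ on
$K$. Thus $\Enc(x)$ is a fresh draw from $E(x,\cK,c)$. Oracle calls, model
evaluations and random draws each count as one step.

\begin{definition}\label{def:ideal}
An encoder $E$ is \emph{weakly ideal} for $C\subseteq\{0,1\}^X$ if, for each
$c\in C$,
\begin{enumerate}[label=(\roman*)]
\item $\Enc(x)\equiv\Enc(x')$ whenever $c(x)=c(x')$, and
\item $c(E(x,k,c))=c(x)$ for every instance $x$ and key $k$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:balanced}
A learner $L$ with $m$ samples has \emph{$(\frac12-\eps,\delta)$ balanced error}
on $c$ and $\cD$ if, for each $y\in\{0,1\}$,
\[
\Pr_{S\gets\cD_c^{\times m},\;h\gets L(S)}
\big[\Risk(h,\cD_c^y)\ge\tfrac12-\eps\big]\le\delta .
\]
(For $\cD_c^y$ to be defined, both labels must have positive probability.)
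\end{definition}

The only outside result we use is Hoeffding's inequality~\cite{Hoe63}: if $A$ is
the average of $N$ independent bits with mean $a$, then $\Pr[A\ge a+\gamma]$ and
$\Pr[A\le a-\gamma]$ are each at most $e^{-2N\gamma^2}$.

\begin{theorem}\label{thm:main}
Let $E$ be weakly ideal for $C$, let $\cD$ be a distribution on $X$, and let
$0<\eps,\delta<\frac12$. Let $c\in C$, and suppose that $L$ with $m$ samples has
$(\frac12-\eps,\delta)$ balanced error on $c$ and $\tD\equiv E(\cD,\cK,c)$. Then
for every $\tau\in(0,1)$ and every $x_0$ with $c(x_0)=0$, the predictor of
Section~\ref{sec:extractor} satisfies
\[\Pr[\Pred(x)\ne c(x)]\le\tau\qquad\text{for every }x\in X.\]
In particular, $\Risk(\Pred,\cD'_c)\le\tau$ for every distribution $\cD'$ on $X$.
\end{theorem}

\begin{proof}
Fix $x$, and let $s=s(h)$ be the probability that a model $h$ passes a quiz. The
two quizzes in a round are independent given $h$, so
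\begin{equation}\label{eq:square}
\Pr[\text{accept}]=\Ex\big[s^2+(1-s)^2\big]
=\tfrac12+2\,\Ex\big[(s-\tfrac12)^2\big].
\end{equation}

Suppose $c(x)=0$. By (i), $\Enc(z_b)$ is independent of $b$. Hence $s=\frac12$ for
every $h$, and $\Pr[\text{accept}]=\frac12$.

Suppose $c(x)=1$. By (ii), the encodings with label $b$ are those of the instances
with label $b$, and by (i) these are distributed as $\Enc(z_b)$. So
$(\Enc(z_b),b)\equiv\tD_c^b$, and given $j$, our training set is a draw from
$\tD_c^{\times m}$ conditioned on having $j$ positive labels. On an unconditioned
draw, with probability at least $1-2\delta$, the model has risk below
$\frac12-\eps$ on both labels and hence $s>\frac12+\eps$. By averaging, the same
bound holds conditioned on some value of $j$, which the round picks with
probability $\frac1{m+1}$. Thus $\Ex[(s-\frac12)^2]\ge\gamma$, and
\eqref{eq:square} gives $\Pr[\text{accept}]\ge\frac12+2\gamma$.

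In both cases, Hoeffding's inequality bounds the error of $\Pred$ by
$e^{-2N\gamma^2}\le\tau$.
\end{proof}

\paragraph{Running time.}
The predictor calls the learner $N$ times and the encoder $(m+2)N$ times, where
\[
N=\left\lceil\frac{(m+1)^2\ln(1/\tau)}{2\eps^4(1-2\delta)^2}\right\rceil,
\]
and it runs in time $\poly(m,N)$. Theorem~1 of~\cite{CGJ21} takes $\delta<\frac12$
to be a constant and asks for time $\poly(m,1/\eps,1/\delta,1/\tau)$, so
Theorem~\ref{thm:main} implies it. (At $\tau=1$ there is nothing to prove, and at
$\tau=0$ that time bound is undefined.)

The dependence on $1-2\delta$ comes from Definition~\ref{def:balanced}, which lets
the learner fail on each label separately. No black-box extractor, including the
original one, can avoid it. We prove this in Appendix~\ref{app}; it plays no part
in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:delta}
Fix $\delta\in(0,\frac12)$ and an integer $q$. Let $P$ be an algorithm that
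receives $x_0,x_1,x$ with $c(x_0)=0$ and $c(x_1)=1$, and makes at most $q$ oracle
calls to $L$ and $E(\cdot,\cdot,c)$. Suppose that $P$ outputs $c(x)$ with
probability at least $\frac34$ whenever the hypotheses of Theorem~\ref{thm:main}
hold with $m=1$, $\eps=\frac14$ and this $\delta$. Then
$q\ge\frac1{4(1-2\delta)}$.
\end{proposition}

\section{Conclusion}
Two observations account for the short proof.

\paragraph{Extraction is an equality test.}
A weakly ideal encoder has only two output distributions. To label $x$, it is
enough to decide whether $\Enc(x)\equiv\Enc(x_0)$. When the two are equal, privacy
holds every model at chance, however it was trained.

\paragraph{Squares do not cancel.}
When they differ, a learner that fails, or that is given the wrong class
proportions, may return a model that is worse than chance. By~\eqref{eq:square},
such a model cannot push the coin below $\frac12$. It is therefore enough that
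good models appear now and then, and we never need to know which ones they are.

\appendix
\section{Deferred Proof and Remarks}
\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
Let $X$ consist of three points $x_0,x_1,x$ and a further set $W$ of even size
$n$. Put $c(x_0)=0$ and $c(x_1)=1$, let $c(x)=\beta$ be a uniform bit, and
independently let $c$ be $1$ on a uniformly random half of $W$ and $0$ on the
rest. Take $C=\{c\}$ and $\cD$ uniform on $W$. The encoder ignores its key and
maps $z$ to a uniform element of $W$ with label $c(z)$. The learner ignores its
input, returns each of the two constant models with probability $\delta$, and
returns $c$ otherwise. The hypotheses of Theorem~\ref{thm:main} hold for every
such $c$, so $P$ outputs $\beta$ with probability at least $\frac34$.

Replace the learner by one that returns a uniformly random constant model. This
changes the success probability by at most $q(1-2\delta)$. We show that $P$ now
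succeeds with probability at most $\frac12+o(1)$ as $n\to\infty$, which gives
$q(1-2\delta)\ge\frac14$.

Fix the coins of $P$ and of the new learner, and pad $P$ to make exactly $q$
encoder calls. A sequence of answers $w\in W^q$ then determines the queried
instances $u_1,\dots,u_q$ and the output. Call $w$ \emph{fresh} if
$w_i\notin\{u_1,\dots,u_i,w_1,\dots,w_{i-1}\}$ for all $i$. At least a $1-q^2/n$
fraction of $W^q$ is fresh. The labels of any $2q$ or fewer distinct points of $W$
are within statistical distance $o(1)$ of independent uniform bits. So for either
value of $\beta$, each fresh $w$ occurs with probability
\[
(2/n)^q\,\Pr\big[c(w_i)=c(u_i)\text{ for all }i\mid\beta\big]=(1+o(1))\,n^{-q},
\]
uniformly in $w$ and the fixed coins. The answers are therefore within statistical
distance $o(1)$ of uniform for both values of $\beta$, and $P$ succeeds with
probability at most $\frac12+o(1)$.
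\end{proof}

\begin{remark}
If $\delta$ bounds the probability that the learner fails on at least one of the
two labels, the proof of Theorem~\ref{thm:main} works with $1-\delta>\frac12$ in
place of $1-2\delta$. The running time then has a bound independent of $\delta$.
\end{remark}

\begin{remark}
If $x_1$ is available, we may use it in place of $x$ when training and keep $x$ in
the quizzes. The proof is unchanged: the case $c(x)=0$ applies to every model, and
in the case $c(x)=1$ we have $\Enc(x_1)\equiv\Enc(x)$. The learner then sees only
correctly labeled data, and all $N$ models can be trained before $x$ is known.
\end{remark}

\end{document}
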